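# The critical dimension of the k-nearest neighbors rule for Gaussian and log-concave functional data

Claude

*Autonomous unpublished manuscript*

*La dimension critique de la règle des k plus proches voisins pour des données fonctionnelles gaussiennes et log-concaves*

**Abstract.** A random curve is reduced to $d_n\to\infty$ coordinates and classified by the $k$-nearest neighbors rule. We ask how fast $d_n$ may grow if the rule is to be consistent for every regression function. Suppose that the covariance eigenvalues are of order $i^{-\alpha}$, and that the principal component scores are i.i.d. with an even log-concave density whose logarithm has a bounded continuous second derivative. The critical number of components is then $4\log n/\log\log n$. With any constant below 4, a suitable $k$ gives strong consistency for every regression function. With any constant above 4, there is a noiseless problem on which all values of $k$ are wrong at once with probability nearly $1/2$. For infinite-dimensional Gaussian data with any spectrum, any linear approximation converging in mean square, and $k\to\infty$, $k/n\to0$, we give a necessary and sufficient condition. For Brownian motion observed at $d_n$ equally spaced times, it is the boundedness of $d_n(k/n)^{4/d_n}$.

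**Résumé.** Pour des valeurs propres d'ordre $i^{-\alpha}$ et des scores i.i.d. de densité paire, log-concave et régulière, le nombre critique de composantes principales pour la règle des $k$ plus proches voisins est $4\log n/\log\log n$. Dans le cas gaussien, pour $k\to\infty$ et $k/n\to0$, nous caractérisons les approximations linéaires convergentes qui rendent la règle consistante pour toute fonction de régression.

**2020 Mathematics Subject Classification.** 62H30, 62R10, 62G20.

## 1. Introduction

Consider a random pair $(X,Y)$, where $X$ has law $\mu$ on a separable Hilbert space $(\mathscr F,\|\cdot\|)$ and $Y\in\{0,1\}$. Write $\eta(x)=\mathbb E(Y\mid X=x)$, and let $L^*=\mathbb E\min\{\eta(X),1-\eta(X)\}$ be the Bayes error. The training data $D_n$ consist of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$.

In practice, curves are compared through finitely many coefficients or sampled values. We describe this reduction by deterministic Borel maps $A_n$ from $\mathscr F$ into subspaces $\mathscr F_n$ of dimension $d_n$, and we assume that
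$$d_n\to\infty,\qquad A_nX\text{ has a density on }\mathscr F_n,\qquad \mathbb E\|A_nX-X\|^2\to0.\tag{1}$$
Put $\rho_n(x,z)=\|A_nx-A_nz\|$. Let $\eta_{n,k}(x)$ be the mean label of the $k$ observations closest to $x$ for $\rho_n$. Distance ties have probability zero. The $k$-nearest neighbors ($k$-NN) classifier is
$$g_{n,k}(x)=\mathbb 1_{\{\eta_{n,k}(x)>1/2\}}.$$
Except in Section 2.2, $k=k_n$ is deterministic and
$$k\to\infty,\qquad k/n\to0.\tag{2}$$
Let $L_n=\mathbb P\{g_{n,k}(X)\ne Y\mid D_n\}$. The rule is consistent if $\mathbb EL_n\to L^*$, and strongly consistent if $L_n\to L^*$ almost surely.

In a fixed finite dimension, (2) gives consistency for every distribution (Stone [12]). For unreduced functional data, Cérou and Guyader [2] showed that this fails, and imposed a Besicovitch differentiation condition on $(\mu,\eta)$. Younso [15] states consistency and strong consistency under the version of that condition with convergence in measure. Pestov [8] has since shown that this version is insufficient, and that the argument of [2] requires convergence almost everywhere. We use no theorem from [15].

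The Besicovitch condition is a real restriction even for Gaussian laws. Preiss [9] gave a counterexample, whose relevance to the $k$-NN rule is discussed in [7]. Tišer [13] proved differentiation for rapidly decreasing eigenvalues, and a spectral characterization is given in [14]. These works concern one fixed infinite-dimensional metric. In the other direction, Biau, Bunea and Wegkamp [1] obtain universal consistency by truncating a basis expansion, with the dimension and $k$ selected on a labeled validation sample.

These results do not say how many coordinates can be kept before a condition on $\eta$ becomes necessary. We answer this question for all infinite-dimensional centered Gaussian laws, and to first order for principal components in the following model.

**(M)** In some orthonormal basis of $\mathscr F_n$, the coordinates of $A_nX$ are $\sqrt{\lambda_{n,i}}\,\xi_{n,i}$, $1\le i\le d_n$, where
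$$c_1i^{-\alpha}\le\lambda_{n,i}\le c_2i^{-\alpha}$$
for fixed $c_1,c_2>0$ and $\alpha>1$. For each $n$, the scores $\xi_{n,i}$ are independent with a fixed density $f=e^{-V}$, where $V$ is even, convex and of class $C^2$, and $V''$ is bounded.

The Gaussian and logistic densities are admissible. There are two main examples.

- *Principal components.* Here $X=\sum_i\sqrt{\lambda_i}\,\xi_ie_i$, with $(e_i)$ an orthonormal basis, $\lambda_i\asymp i^{-\alpha}$, and $\xi_i$ i.i.d. with density $f$. The map $A_n$ is the projection on $e_1,\dots,e_{d_n}$.
- *Sampled Brownian motion.* Here $\mathscr F=L^2[0,1]$, $d=d_n$, and $A_nX$ equals $X(j/d)$ on $((j-1)/d,j/d]$. Then $\lambda_{n,i}=\big(2d\sin\frac{(2i-1)\pi}{4d+2}\big)^{-2}\asymp i^{-2}$.

The obstruction is that the neighbors of a typical point are slightly closer to the mean than a typical point is. This effect underlies the example of [9], and is known in data analysis as hubness [11]. It has size $(k/n)^{2/d}$ in each of $d$ coordinates. Once this exceeds $d^{-1/2}$, nearly all neighbors lie in a set of small probability, whose labels then decide the vote. Equating the two quantities gives the constant 4.

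## 2. Main results

Two lemmas are used throughout. For $0<p<1$, let $B_{n,p}(x)$ be the smallest closed $\rho_n$-ball centered at $x$ with $\mu$-measure $p$. Let $P_x=P_x^{n,p}$ be $\mu$ conditioned on this ball, and write $P_xu=\int u\,dP_x$. The measure
$$\nu_n=\int P_x\,\mu(dx)$$
is the law of a neighbor of $X$. It is *contiguous* to $\mu$ if $\mu(E_n)\to0$ implies $\nu_n(E_n)\to0$. We often drop the index $n$. The letters $c,C$ denote positive constants independent of $n$, and $\omega_d$ is the volume of the Euclidean unit ball, so that $\omega_d^{-2/d}\asymp d$.

**Lemma 1.** *(a) Suppose that $A_nX$ has a density, and let $p=k/n$. For every $x$ and $0<\epsilon\le1$,*
$$\mathbb P\{|\eta_{n,k}(x)-P_x\eta|>\epsilon\}\le4e^{-k\epsilon^2/10}.\tag{3}$$
*If (2) holds and $P_x\eta\to\eta(x)$ in $\mu$-measure, the rule is consistent. It is strongly consistent if also $k/\log n\to\infty$.*

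*(b) Suppose that (1) holds, $p=p_n\to0$, and $\nu_n$ is contiguous to $\mu$. Then $\int P_x|u-u(x)|\,\mu(dx)\to0$ for every bounded Borel function $u$.*

**Proof.** (a) We use the comparison with a deterministic ball from [5, Chapter 11]. It also appears in [15], but it requires the ball to have mass exactly $k/n$. Let $N$ be the number of observations in $B_{n,p}(x)$, and $N_1$ the number of those with label 1. These $N$ observations are the $N$ nearest to $x$, so $|k\eta_{n,k}(x)-N_1|\le|N-k|$. The variables $N$ and $N_1$ are binomial with means $k$ and $kP_x\eta$. Bernstein's inequality gives (3).

By Fubini's theorem and Markov's inequality, $\int|\eta_{n,k}(x)-P_x\eta|\,\mu(dx)\le2\epsilon$ except with probability $4\epsilon^{-1}e^{-k\epsilon^2/10}$. The conclusions follow from $L_n-L^*\le2\int|\eta_{n,k}-\eta|\,d\mu$ and the Borel–Cantelli lemma.

(b) Given $X$, draw $X'$ from $P_X$. If $x\in\operatorname{supp}\mu$ and $\|A_nx-x\|\le\delta$, the $\rho_n$-ball of radius $3\delta$ about $x$ has mass at least
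$$\mathbb P\{\|X-x\|\le\delta\}-\mathbb P\{\|A_nX-X\|>\delta\},$$
which exceeds $p_n$ for large $n$. Hence $\rho_n(X,X')\to0$ in probability. Contiguity gives $\|A_nX'-X'\|\to0$ in probability, and therefore $\|X'-X\|\to0$ in probability. This proves the claim for bounded Lipschitz $u$.

In general, take uniformly bounded Lipschitz functions $u_j\to u$ in $L^1(\mu)$. Let $j=j(n)\to\infty$ so slowly that $\mathbb E|u_j(X')-u_j(X)|\to0$. Contiguity gives $\mathbb E|u_j(X')-u(X')|\to0$, and the claim follows. ∎

The second lemma compares a ball with a product measure, by the exponential tilting familiar from small ball estimates. Let $\gamma$ have density $\prod_{i\le d}f(y_i)$ on $\mathbb R^d$, with $f$ as in (M). Fix $x\in\mathbb R^d$ and $\lambda_1,\dots,\lambda_d>0$, and put
$$S(y)=\sum_i\lambda_i(y_i-x_i)^2,\qquad\Phi(s)=\gamma\{S\le s\}.$$
In score coordinates, $P_x$ is $\gamma$ conditioned on $\{S\le s\}$, where $\Phi(s)=p$. For $t>0$, define
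$$T=tS,\qquad Z=\int e^{-T/2}d\gamma,\qquad Q=Z^{-1}e^{-T/2}\gamma,\qquad J(\tau)=Z^{-1}e^{-\tau/2}\Phi(\tau/t).$$

**Lemma 2.** *(a) Let $\mathcal E$ be an independent standard exponential variable. Under $Q$, the variable $T+2\mathcal E$ has density $J/2$, and this density is log-concave.*

*(b) Let $t$ be twice the right derivative of $\log\Phi$ at $s$, and let $\bar S=\int S\,d\gamma$. Then*
$$P_x\le(2t\bar S+4)\,Q,\qquad p\ge\frac{e^{-t\bar S/2}}{2t\bar S+4}.$$

**Proof.** The density of $T+2\mathcal E$ at $\tau$ is $\frac12\int_{\{T\le\tau\}}e^{(T-\tau)/2}dQ=J(\tau)/2$. The set $\{(y,s):S(y)\le s\}$ is convex, and marginals of log-concave functions are log-concave [10]. So $\Phi$ and $J$ are log-concave.

In (b), $t>0$ because $\Phi$ is strictly increasing, and the choice of $t$ makes $ts$ a maximum point of $J$. Tilting by a decreasing function of $S$ lowers the mean of $S$, so $T+2\mathcal E$ has mean at most $t\bar S+2$. By Markov's inequality, its density has mass at least $1/2$ on $[0,2t\bar S+4]$. Hence $J(ts)\ge1/(2t\bar S+4)$. It remains to note that
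$$\frac{dP_x}{dQ}=\frac{e^{(T-ts)/2}\mathbb 1_{\{T\le ts\}}}{J(ts)},\qquad p=Ze^{ts/2}J(ts),$$
and that $Z\ge e^{-t\bar S/2}$ by Jensen's inequality. ∎

### 2.1. *Consistency below the critical dimension*

**Theorem 3.** *Suppose that (1), (2) and (M) hold, and that*
$$d_n(k/n)^{4/d_n}\to0.\tag{4}$$
*Then the $k$-NN rule is consistent for every $\eta$, and strongly consistent if $k/\log n\to\infty$. The same holds if $\mu$ is replaced by any law absolutely continuous with respect to $\mu$.*

If $d_n\le(4-\epsilon)\log n/\log\log n$, then (4) holds with $k=\lceil(\log n)^2\rceil$. In the Brownian example, the last assertion covers every process whose law is absolutely continuous with respect to Wiener measure.

**Proof.** Fix $M\ge1$, and let $p=Mk/n$ and $q=p^{2/d}$. By (4), $q\sqrt d\to0$. We prove a version of Stone's lemma with constant 4: there are sets $G_n$ with $\mu(G_n)\to1$ such that, for large $n$,
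$$\int_{G_n}P_xu\,\mu(dx)\le4\int u\,d\mu\qquad\text{for all Borel }u\ge0.\tag{5}$$

*Step 1: the radius of the ball.* Identify $\mathscr F_n$ with Euclidean $\mathbb R^d$. Let $\varphi(z)=\prod_i\lambda_i^{-1/2}f(\xi_i)$ be the density of $A_nX$, where $\xi_i=z_i/\sqrt{\lambda_i}$. Define $r(z)$ by
$$\varphi(z)\,\omega_dr(z)^d=2p.$$
For a large constant $C_0$, the compact set
$$K=\Big\{z:\sum_iV(\xi_i)\le C_0d,\ \sum_iV'(\xi_i)^2\le C_0d\Big\}$$
has probability tending to one. Since $(\prod_i\lambda_i)^{1/d}\asymp d^{-\alpha}$, on $K$ we have
$$r(z)^2\le r_*^2:=Cd^{1-\alpha}q,\qquad|\nabla\log\varphi(z)|^2\le Cd^{1+\alpha}.\tag{6}$$

Next, $\Delta\varphi/\varphi=\sum_i\lambda_i^{-1}(f''/f)(\xi_i)$. The summands are independent and centered, and $f''/f=V'^2-V''$ has finite variance under $f$. Therefore $\|\Delta\varphi\|_{L^1}\le Cd^{\alpha+1/2}$.

By the divergence theorem, the derivative in $r$ of the mean of $\varphi$ over the sphere of center $z$ and radius $r$ equals $r/d$ times the mean of $\Delta\varphi$ over the ball $B(z,r)$. So for every $r\le r_*$, the mean of $\varphi$ over $B(z,r)$ differs from $\varphi(z)$ by at most
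$$e(z)=\int_0^{r_*}\frac{r'}{d}\,\frac1{\omega_dr'^d}\int_{B(z,r')}|\Delta\varphi|\;dr'.$$
Moreover,
$$\int_{\{e>\varphi/2\}}\varphi\le2\int e=\frac{r_*^2}{d}\|\Delta\varphi\|_{L^1}\le Cq\sqrt d\to0.$$
Let $G_n=A_n^{-1}(K\cap\{e\le\varphi/2\})$. For $x\in G_n$ and $z=A_nx$, the ball $B(z,r(z))$ has mass at least $p$. Thus the radius of $B_{n,p}(x)$ is at most $r(z)$.

*Step 2: the balls containing a given point.* By Fubini's theorem, (5) follows if, for every $y\in\mathbb R^d$,
$$\int_{K_y}\varphi\le4p,\qquad K_y=\{z\in K:|z-y|\le r(z)\}.\tag{7}$$
Consider a ray $\{y+\varrho v:\varrho>0\}$, $|v|=1$, that meets $K_y$. Let $z_0=y+\varrho_0v$ be its last point in $K_y$. By (6), $\varrho_0|\nabla\log\varphi(z_0)|\le Cd\sqrt q\le d/2$ for large $n$. Log-concavity gives, for $0<\varrho\le\varrho_0$,
$$\varphi(y+\varrho v)\le\varphi(z_0)e^{(1-\varrho/\varrho_0)d/2}\le\varphi(z_0)(\varrho_0/\varrho)^{d/2}.$$
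Hence
$$d\,\omega_d\int_0^{\varrho_0}\varphi(y+\varrho v)\varrho^{d-1}\,d\varrho\le2\varphi(z_0)\,\omega_d\varrho_0^d\le4p.$$
Averaging over $v$ proves (7).

*Step 3: consistency.* By (5), $\nu_n$ is contiguous to $\mu$. Split $u\in L^1(\mu)$ into a bounded part and a part of small norm. Lemma 1(b) and (5) then give
$$P_x|u-u(x)|\to0\quad\text{in }\mu\text{-measure}.\tag{8}$$
Now let the curves have law $\mu'=h\mu$, the case $h=1$ included, and consider $x$ with $2/M\le h(x)\le M$. By (8), outside a set of vanishing measure, $\mu'(B_{n,p}(x))=p\,P_xh\ge k/n$. The ball about $x$ of $\mu'$-mass $k/n$ is then contained in $B_{n,p}(x)$. The $\mu'$-average of $|\eta-\eta(x)|$ over it is at most
$$MP_x\big(h|\eta-\eta(x)|\big)\le MP_x|h-h(x)|+M^2P_x|\eta-\eta(x)|,$$
which tends to zero in measure. Since $\mu'\{2/M\le h\le M\}\to1$ as $M\to\infty$, Lemma 1(a) applied to $\mu'$ completes the proof. ∎

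### 2.2. *Inconsistency above the critical dimension*

**Theorem 4.** *Consider the principal component example of (M), and let $\epsilon,\delta>0$. There is a Borel set $E\subset\mathscr F$ with the following property. If $Y=\mathbb 1_E(X)$, so that $L^*=0$, and if $d_n\ge(4+\epsilon)\log n/\log\log n$ for large $n$, then*
$$\liminf_{n\to\infty}\ \mathbb P\{g_{n,k}(X)\ne Y\text{ for every }1\le k\le n\}\ge\tfrac12-\delta.$$

So no choice of $k$ is consistent, even one that depends on the training data and on the point to be classified. The constant 4 obtained from Theorem 3 is therefore optimal.

**Proof.** We may assume $\delta<1/12$, and we prove the bound with $6\delta$ in place of $\delta$. Identify a curve $x$ with its scores $(x_i)$, and let $\xi$ have density $f$. Define $\beta\in(0,1/4)$ by $\frac12-2\beta=2/(4+\epsilon/2)$. For large $n$,
$$n^{2/d}\le d^{1/2-2\beta},\qquad d\ge\sqrt{\log n}.\tag{9}$$
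Let $\chi(w)=e^{-w^2}$ and
$$\Gamma=\bigcup_{m\ge m_0}\Big\{y:\sum_{i\le m}\big(\chi(y_i)-\mathbb E\chi(\xi)\big)\ge m^{1/2+\beta}\Big\}.$$
By Hoeffding's inequality, we can fix $m_0$ so that $\mu(\Gamma)\le\delta$. We first show that, for $\mu$-almost every $x$, there is $p_0(x)>0$ such that
$$P_x^{n,p}(\Gamma^c)\le(\log(1/p))^{-2}\quad\text{whenever (9) holds and }1/n\le p\le p_0(x).\tag{10}$$
Constants $c_x,C_x$ may depend on $x$, but not on $n$, $d$ or $p$.

*Step 1: the drift of one coordinate.* For $u\ge0$, put
$$Z_u(z)=\mathbb Ee^{-u(\xi-z)^2/2},\qquad\chi_u(z)=\frac{\mathbb E[\chi(\xi)e^{-u(\xi-z)^2/2}]}{Z_u(z)},\qquad D(u)=\mathbb E\chi_u(\xi)-\mathbb E\chi(\xi).$$
Symmetrizing in the two variables gives
$$D(u)=\frac12\iint e^{-u(w-z)^2/2}\big(\chi(w)-\chi(z)\big)\Big(\frac1{Z_u(z)}-\frac1{Z_u(w)}\Big)f(w)f(z)\,dw\,dz.$$
For $u>0$, the function $Z_u$ is even, log-concave and nonconstant. So the integrand is nonnegative and $D(u)>0$.

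As $u\to\infty$, the function $\sqrt{u/2\pi}\,Z_u$ and its derivative converge locally uniformly to $f$ and $f'$. Substituting $w=z+v/\sqrt u$ and applying Fatou's lemma, we get $\liminf uD(u)\ge\frac12\int\chi'f'>0$. Since $D$ is continuous,
$$D(u)\ge c/u\qquad\text{for }u\ge c_1.\tag{11}$$

*Step 2: typical centers.* For almost every $x$, there is $C_x$ such that, for all $d$,
$$\bar S=\sum_{i\le d}\lambda_i\mathbb E(\xi-x_i)^2\le C_x,\qquad\sum_{i\le d}\big(V(x_i)-V(0)\big)\le C_xd.\tag{12}$$
Also, for almost every $x$ and all large $m$,
$$\sup_{0\le t\le m^{\alpha+1}}\Big|\sum_{i\le m}\big(\chi_{t\lambda_i}(x_i)-\mathbb E\chi_{t\lambda_i}(\xi)\big)\Big|\le m^{1/2+\beta}.\tag{13}$$
Indeed, for integer $t$, Hoeffding's inequality and the Borel–Cantelli lemma give half of this bound. Further, $-2\partial_u\chi_u(z)$ is the covariance of $\chi(\xi)$ and $(\xi-z)^2$ under the tilted law, so its absolute value is at most $\mathbb E(\xi-z)^2$. By (12), the sum in (13) is $C_x$-Lipschitz in $t$, and (13) follows.

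*Step 3: proof of (10).* Fix $x$ as in Step 2. Let $\Phi(s)=p$, let $t$ be as in Lemma 2(b), and put $R=\log(1/p)$. That lemma and (12) give $R\le C_x(1+t)$.

To bound $t$ from above, let $\phi$ be the density of $\gamma$. Log-concavity gives
$$\phi\big((x+y)/2\big)\ge\sqrt{\phi(x)\phi(y)}\ge\phi(y)\sqrt{\phi(x)/\phi(0)}.$$
Integrating over $\{S\le s\}$ and using (12), we obtain $\Phi(s/4)\ge e^{-C_xd}\Phi(s)$. Concavity of $\log\Phi$ then yields $ts\le C_xd$. On the other hand,
$$1/n\le p\le f(0)^d\,\omega_ds^{d/2}\prod_{i\le d}\lambda_i^{-1/2},$$
so $s\ge cd^{1-\alpha}n^{-2/d}$. By (9), $t\le C_xd^{\alpha+1/2-2\beta}$.

Set $m=\min\{d,\lfloor t^{1/\alpha}\rfloor\}$. When $R$ is large, depending only on $x$, these bounds give
$$m\ge\min\{\sqrt R,\,c_xR^{1/\alpha}\},\qquad m^\alpha\le t\le C_xm^{\alpha+1/2-2\beta}\le m^{\alpha+1}.$$
In particular $m\ge m_0$, (13) applies, and $t\lambda_i\ge c_1$ for $i\le m$. By (11),
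$$\sum_{i\le m}D(t\lambda_i)\ge c\,m^{\alpha+1}/t\ge c_xm^{1/2+2\beta}\ge3m^{1/2+\beta}.$$
Under $Q$, the variables $\chi(y_i)$ are independent, lie in $[0,1]$, and have means $\chi_{t\lambda_i}(x_i)$. By (13), the $m$-th sum in the definition of $\Gamma$ has $Q$-mean at least $2m^{1/2+\beta}$. Hoeffding's inequality and Lemma 2(b) give
$$P_x(\Gamma^c)\le C_xm^{\alpha+1}\exp(-2m^{2\beta}).$$
This is at most $R^{-2}$ for large $R$, which proves (10).

*Step 4: small values of $k$.* Fix $x$. Let $U_i$ be the $\mu$-measure of the ball about $x$ of radius $\rho_n(x,X_i)$. The $U_i$ are independent and uniform on $[0,1]$. For $\Lambda\ge2$, Chernoff's bound gives $\mathbb P\{U_{(k)}>\Lambda k/n\}\le e^{-\Lambda k/8}$ for their order statistics. Fix $\Lambda$ so that these bounds sum to at most $\delta$.

Next fix $p_1>0$ so small that $\mu\{p_0<p_1\}\le\delta$ and
$$4\Lambda\sum_{j:\,2^{-j}\le p_1}(j\log2)^{-2}\le\delta.$$
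Suppose $p_0(x)\ge p_1$. By (10) and Markov's inequality, with probability at least $1-\delta$,
$$\#\{i:U_i\le u,\ X_i\notin\Gamma\}<\frac{nu}{4\Lambda}\quad\text{for all }u=2^{-j}\in[1/n,p_1].$$
Put $\kappa=p_1/(2\Lambda)$. For $k\le\kappa n$, choose such a $u$ in $[\Lambda k/n,2\Lambda k/n)$. We find that, with probability at least $1-2\delta$, for every $k\le\kappa n$ more than half of the $k$ nearest neighbors of $x$ lie in $\Gamma$.

*Step 5: large values of $k$.* Choose $z$ with $\mathbb P\{\xi\le z\}=\frac12+\delta$, and let $E_\ell=\{y:y_\ell\le z\}$. The functions $\mathbb 1_{E_\ell}-\frac12-\delta$ are bounded and orthogonal, so they tend weakly to zero in $L^2(\mu)$.

For fixed $x$, the indicators of the balls about $x$, over all radii and all truncation levels, form a relatively compact subset of $L^2(\mu)$. Indeed, along a subsequence the radii and the levels converge, possibly to infinity. The indicators then converge almost everywhere, because the limiting distance from $x$ to $X$ has no atom.

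Weak convergence is uniform on compact sets. We can therefore fix $\ell$ such that, for $x$ outside a set of measure $\delta$, all these balls $B$ satisfy
$$\mu(B\cap E_\ell)\ge(\tfrac12+\delta)\mu(B)-\delta\kappa/2.$$
Take $E=\Gamma\cup E_\ell$. The distribution-free uniform law of large numbers for nested sets shows that, for such $x$, with probability tending to one,
$$\frac kn\,\eta_{n,k}(x)\ge\Big(\frac12+\delta\Big)\frac kn-\frac{3\delta\kappa}4>\frac k{2n}\quad\text{for all }k>\kappa n.$$

Combine this with Step 4. For $x$ outside a set of measure $2\delta$, all $n$ classifiers predict 1 with probability at least $1-2\delta-o(1)$. Since $\mu(E^c)\ge\frac12-2\delta$, Fatou's lemma gives the bound $\frac12-6\delta$. ∎

### 2.3. *A necessary and sufficient condition for Gaussian data*

We now drop (M). Suppose that $X$ is centered Gaussian with a covariance of infinite rank, and that each $A_nX$ is centered Gaussian. This covers truncation in any basis, linear interpolation and linear smoothing. Let $\lambda_{n,1},\dots,\lambda_{n,d_n}$ be the covariance eigenvalues of $A_nX$. Define $\theta_n>0$ and $H_n$ by
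$$\frac12\sum_i\log_+\frac{\lambda_{n,i}}{\theta_n}=\log\frac nk,\qquad H_n=\sum_i\min\Big\{\frac{\lambda_{n,i}}{\theta_n},\frac{\theta_n}{\lambda_{n,i}}\Big\}^2.\tag{14}$$
The number $\theta_n$ is the reverse water-filling level of rate distortion theory at rate $\log(n/k)$ (see [3, Chapter 10]). The quantity $H_n$ is a weighted count of the eigenvalues near this level.

**Theorem 5.** *In this Gaussian setting, assume (1) and (2). The $k$-NN rule is consistent for every $\eta$ if and only if $(H_n)$ is bounded. In that case it is strongly consistent for every $\eta$ when $k/\log n\to\infty$. Otherwise, for each $\delta>0$ there is an $\eta$ with $L^*=0$ and $\limsup_n\mathbb EL_n\ge1-\delta$.*

**Proof.** Put $p=k/n$ and $R=\log(n/k)$. We work in score coordinates, where $\gamma$ is the standard Gaussian law on $\mathbb R^d$. Let $\tilde\nu$ be the law of the scores of a neighbor. The density $d\nu_n/d\mu$ is $d\tilde\nu/d\gamma$ evaluated at the scores, so it suffices to compare $\tilde\nu$ with $\gamma$.

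*Step 1: a tilt that does not depend on the center.* Let $\psi(u)=\log(1+u)-u/(1+u)^2$. Then $\psi'(u)=u(3+u)/(1+u)^3$, and
$$0\le\psi(u)\le\min\{u,\tfrac32u^2\},\qquad\psi(u)=\log_+u+\psi(\min\{u,1/u\}),\qquad u\psi'(u)\ge\tfrac12\ \ (u\ge1).$$
Define $t=t_n$ by $\sum_i\psi(t\lambda_i)=2R$, and put
$$a_i=\frac{t\lambda_i}{1+t\lambda_i},\qquad b_i=a_i(1-a_i),\qquad\sigma^2=\sum_ia_i^2.$$
By (1), the traces $\sum_i\lambda_{n,i}$ are bounded, and for each $i$ the $i$-th largest eigenvalue has a positive limit. Since $2R\le t\sum_i\lambda_i$, we get $t\to\infty$. Hence $\sigma\to\infty$ and $m:=\#\{i:t\lambda_i\ge1\}\to\infty$.

Write $H(t)=\sum_i\min\{t\lambda_i,1/(t\lambda_i)\}^2$, so that $H_n=H(1/\theta)$. Since $\psi\ge\log_+$, the number $\ell=\log(1/(t\theta))$ is nonnegative. The properties of $\psi$ give
$$m\ell\le\sum_i\big(\log_+(\lambda_i/\theta)-\log_+(t\lambda_i)\big)\le\tfrac32H(t),$$
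$$\tfrac12m\ell\le\sum_i\big(\psi(\lambda_i/\theta)-\psi(t\lambda_i)\big)\le\tfrac32H_n.$$
Also $e^{-2\ell}\le H(t)/H_n\le e^{2\ell}$ and $H(t)/16\le\sum_ib_i^2\le H(t)$. Therefore, along any subsequence,
$$H_n\text{ is bounded}\iff\sum_ib_i^2\text{ is bounded}.\tag{15}$$

Let $\gamma'=\bigotimes_iN(0,1-b_i)$. Steps 2 and 3 show that $\tilde\nu$ is contiguous to $\gamma'$, whether or not $H_n$ is bounded.

*Step 2: the radius of the ball.* Apply the notation of Lemma 2 with this $t$ and a center $x$. Under $Q=Q_x$, we have $y_i=a_ix_i+\sqrt{1-a_i}\,\zeta_i$ with independent standard normal $\zeta_i$. Direct computation gives
$$Z=\prod_i\sqrt{1-a_i}\,e^{-a_ix_i^2/2},\qquad T=\sum_ia_i\big(\zeta_i-\sqrt{1-a_i}\,x_i\big)^2=|\zeta|^2-|y|^2+\sum_ia_ix_i^2.\tag{16}$$
The mean and variance of $T$ are
$$M_x=\sum_i(a_i+b_ix_i^2),\qquad\sigma_x^2=\sum_i\big(2a_i^2+4a_i^2(1-a_i)x_i^2\big).$$

Fix $K>0$ and let $G=\{x:|\sum_ia_i^2(x_i^2-1)|\le K\sigma\}$. Chebyshev's inequality gives $\gamma(G^c)\le2/K^2$. For $x\in G$ and large $n$, we have $2\sigma^2\le\sigma_x^2\le10\sigma^2$.

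For $j\ge2$, the $j$-th cumulant of $T$ is
$$2^{j-1}(j-1)!\sum_ia_i^j\big(1+j(1-a_i)x_i^2\big)\le C_j\sigma_x^2.$$
So $(T+2\mathcal E-M_x)/\sigma_x$ converges in law to $N(0,1)$ along every sequence of centers. Log-concave densities that converge weakly to the normal law converge uniformly to its density [4, Proposition 2]. By Lemma 2(a), there is $C_K>1$ such that, for large $n$,
$$C_K^{-1}\le\sigma J(\tau)\le C_K\quad\text{if }x\in G\text{ and }|\tau-M_x|\le(K+1)\sigma.\tag{17}$$

Define $\tau_x$ by $Ze^{\tau_x/2}=p\sigma$. The definition of $t$ reads $-\sum_i\log(1-a_i)=2R+\sum_ib_i$. Hence
$$\tau_x=2\log\sigma+\sum_ib_i+\sum_ia_ix_i^2,\qquad\tau_x-M_x=2\log\sigma+\sum_ia_i^2(x_i^2-1).\tag{18}$$
Put $w=2\log C_K$. For $x\in G$ and large $n$, (17) applies at $\tau_x+w$ and gives
$$\gamma\{T\le\tau_x+w\}=p\,e^{w/2}\sigma J(\tau_x+w)\ge p.$$
The ball of mass $p$ about $x$ is thus contained in $\{T\le\tau_x+w\}$. On this ball $dP_x/dQ_x=Ze^{T/2}/p$. Consequently, with $W=T-\tau_x$,
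$$\frac{dP_x}{dQ_x}\le\sigma e^{W/2}\mathbb 1_{\{W\le w\}}\qquad(x\in G).\tag{19}$$

*Step 3: averaging over the center removes the factor $\sigma$.* Give $(x,y)$ the law $\gamma(dx)Q_x(dy)$. Then $y$ has law $\gamma'$. By (16) and (18), $W$ equals $|\zeta|^2-|y|^2$ minus a constant. Given $y$, the $\zeta_i$ are independent and normal, with variances and means
$$s_i^2=\frac{a_i^2}{1-b_i}\le1,\qquad m_i=\frac{\sqrt{1-a_i}\,y_i}{1-b_i}.$$
The conditional characteristic function of $W$ at $v$ therefore has modulus
$$\prod_i(1+4v^2s_i^4)^{-1/4}\exp\Big(-\frac{2v^2s_i^2m_i^2}{1+4v^2s_i^4}\Big).$$
For $|v|\le1$, this is at most $e^{-cv^2\Sigma(y)}$, where $\Sigma(y)=\sum_ia_i^2\big(a_i^2+(1-a_i)y_i^2\big)$.

Since $1-b_i\ge3/4$, the variable $\Sigma$ has mean at least $9\sigma^2/16$ and variance at most $2\sigma^2$ under $\gamma'$. So $\gamma'\{\Sigma<\sigma^2/4\}\le C/\sigma^2$.

Esseen's inequality [6] bounds the probability of any interval of length one by an absolute constant times the integral over $[-1,1]$ of the modulus of the characteristic function. When $\Sigma(y)\ge\sigma^2/4$, each such interval thus has conditional probability at most $C/\sigma$ for $W$. Summing over unit intervals below $w$ gives
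$$\mathbb E\big[\sigma e^{W/2}\mathbb 1_{\{W\le w\}}\mid y\big]\le Ce^{w/2}.$$
For the remaining $y$, we use the bound $\sigma e^{w/2}$. By (19), for large $n$ and every Borel set $E\subset\mathbb R^d$,
$$\tilde\nu(E)\le2/K^2+Ce^{w/2}\big(\gamma'(E)+1/\sigma\big).$$
As $K$ is arbitrary, $\tilde\nu$ is contiguous to $\gamma'$.

*Step 4: the two cases.* Suppose that $H_n$ is bounded. Since $b_i\le1/4$, (15) shows that
$$\int\Big(\frac{d\gamma'}{d\gamma}\Big)^2d\gamma=\prod_i(1-b_i^2)^{-1/2}$$
is bounded. Hence $\gamma'$, and with it $\tilde\nu$, is contiguous to $\gamma$. Lemma 1 gives the positive assertions.

Otherwise, $B:=\sum_ib_i^2\to\infty$ along a subsequence. The statistic $\sum_ib_i(y_i^2-1)$ has mean $0$ under $\gamma$, mean $-B$ under $\gamma'$, and variance at most $2B$ under both. Let $E_n$ be the set of curves for which it is at most $-B/2$. Along the subsequence, Chebyshev's inequality and Step 3 give $\mu(E_n)\to0$ and $\nu_n(E_n)\to1$.

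Extract indices $n_j$ with $\sum_j\mu(E_{n_j})\le\delta$, and let $\eta$ be the indicator of $\bigcup_jE_{n_j}$. Along $(n_j)$, we have $P_x\eta\to1$ in measure. By (3), the rule predicts 1 with probability tending to one, whereas $\mathbb P\{Y=0\}\ge1-\delta$. ∎

**Corollary 6.** *In the setting of Theorem 5, suppose that $\lambda_{n,i}\asymp i^{-\alpha}$ uniformly in $n$ and $i\le d_n$, as for sampled Brownian motion. Then the rule is consistent for every $\eta$ if and only if*
$$\sup_n\ d_n(k/n)^{4/d_n}<\infty.$$

**Proof.** Put $\theta^*=(\prod_i\lambda_i)^{1/d}(k/n)^{2/d}\asymp d^{-\alpha}(k/n)^{2/d}$. If either $\theta_n$ or $\theta^*$ is smaller than $\min_i\lambda_i$, then (14) gives $\theta_n=\theta^*$ and
$$H_n=\theta_n^2\sum_i\lambda_i^{-2}\asymp d(k/n)^{4/d}.\tag{20}$$
If $d(k/n)^{4/d}$ is bounded, then $\theta^*=O(d^{-\alpha-1/2})$. So (20) applies for large $n$, and $H_n$ is bounded.

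Conversely, $\theta_n\to0$ because the traces are bounded. Whenever $\theta_n\ge\min_i\lambda_i$, put $j=\min\{d,\lfloor\theta_n^{-1/\alpha}\rfloor\}$. Then $\lambda_i\asymp\theta_n$ for $j/2\le i\le j$, so $H_n\ge cj$, and $j\to\infty$. If $H_n$ is bounded, this case occurs only finitely often, and (20) applies again. ∎

Without information on the spectrum, no rate of growth is slow enough.

**Corollary 7.** *Let $(e_i)$ be an orthonormal basis of an infinite-dimensional $\mathscr F$, let $d_n\to\infty$, and let $k$ satisfy (2). For each $\delta>0$, there is a problem with Gaussian $X$ and $L^*=0$ on which the $k$-NN rule based on the first $d_n$ coefficients has $\limsup_n\mathbb EL_n\ge1-\delta$.*

**Proof.** We take $X=\sum_i\sqrt{\lambda_i}\,\xi_ie_i$ with independent standard normal $\xi_i$, and define the $\lambda_i$ in stages, starting from $\lambda_1=1$. Suppose that $\lambda_1,\dots,\lambda_r$ are defined before stage $j$. The solution $\theta$ of
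$$\sum_{i\le r}\log_+(\lambda_i/\theta)=2\log(n/k)$$
tends to zero as $n\to\infty$. Choose $n=n_j>n_{j-1}$ with $d_n\ge r+j$ and $\theta<\min\{\lambda_r,2^{-j}\}$, and set $\lambda_{r+1}=\dots=\lambda_{r+j}=\theta$.

The resulting eigenvalues are summable. Those of index greater than $r$ are at most $\theta$, so $\theta_{n_j}=\theta$ and $H_{n_j}\ge j$. Theorem 5 applies. ∎

**Conclusion.** For principal components in model (M), the consistency and strong consistency sought in [15] hold without any Besicovitch condition, for a suitable $k$, with up to $(4-\epsilon)\log n/\log\log n$ coordinates. With $(4+\epsilon)\log n/\log\log n$ or more, they fail for some regression function however $k$ is chosen. For Gaussian data, Theorem 5 locates the boundary exactly. Corollary 7 shows that the data-dependent selection of the dimension and of $k$ in [1] cannot be replaced by deterministic sequences. All these results concern Hilbert norms and reductions fixed in advance; principal components estimated from the training sample are not covered.
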